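# Doubly Exponentially Many Stable Orientations in the Initial Condensation of Deep Multi-Output Networks under Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

With small initialization, the input weights of hidden neurons tend to gather on a few orientations. For activations of multiplicity one, such as tanh, Zhou et al. (2022) derive a maximum of two orientations per layer. Their analysis concerns gradient flow with one output, whereas their experiments use Adam, in several cases with many outputs. We show that the bound survives either change alone, but not both together.

We study the stable states of the initial stage under Adam, defined as the strict local maximizers of the leading-order objective on the unit cube. Let the input (with its bias coordinate) and the output have dimension $q\ge68$, and consider a hidden layer at distance $n$ from the nearer end of the network. The largest number of orientations in that layer, over all data, widths and stable states, lies between $2^{(q/46)^n}$ and $2^{q^n}$. For the squared loss and $C^2$ activations with $\sigma(0)=0<\sigma'(0)$, we also prove that full-batch Adam condenses onto any stable state when started near a suitable small multiple of it, with small learning rate and stability constant.

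## 1 Introduction

When a neural network is trained from small weights, many neurons in a layer often come to point in the same direction (Maennel et al., 2018; Luo et al., 2021). This *condensation* makes a wide network behave like a narrow one. The number of orientations is therefore used as a measure of the complexity that the network has early in training.

Zhou et al. (2022) relate this number to the *multiplicity* $p$ of the activation, the order of its first nonvanishing derivative at zero. Their experiments suggest at most $2p$ orientations, and their leading-order analysis supports this when $p=1$ or the input of the layer is one-dimensional. The case $p=1$ matters most in practice. There the prediction is one pair of opposite orientations in every layer, whatever the depth and dimension.

Two simplifications separate that analysis from the experiments. The analysis takes a scalar output, and it uses gradient flow as the model of training with a small learning rate. The experiments all use Adam, and those on images have 10 or 100 outputs. We ask **how many stable orientations a layer of multiplicity one can have once both simplifications are removed.**

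The stable states are defined in Section 3. Our contributions are as follows.

- **Removing one simplification keeps the bound.** Under Adam with one output, every stable state has at most two orientations per layer. The analogous statement holds for gradient flow with any number of outputs and generic data.
- **Removing both gives a doubly exponential count.** Suppose that there are $L$ hidden layers and that input and output have dimension $q\ge68$. The worst-case number of stable orientations in layer $l$ is $2^{(\Theta(q))^{n}}$, where $n=\min\{l,L+1-l\}$. The lower bound holds on an open set of data, for all sufficiently large widths.
- **The stable states attract the actual algorithm.** We prove this for discrete full-batch Adam on the nonlinear network, with squared loss, $\sigma(0)=0<\sigma'(0)$, and small learning rate and stability constant. The initialization must lie near a suitable small multiple of the state.

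## 2 Related works

For gradient flow with multiplicity one, Chen et al. (2023) prove initial condensation in two-layer networks, and Chen and Luo (2024) treat three layers. Kumar and Haupt (2025) show that the early direction of a deep homogeneous network is governed by a correlation function on the Euclidean sphere, and they study its rank-one critical points. Rank-one alignment in deep linear networks is proved by Ji and Telgarsky (2019). Xu et al. (2025) survey the area.

Adam (Kingma and Ba, 2015) is known to approach sign descent when the learning rate is small (Ma et al., 2022). Its bias late in training is described by the $\ell_\infty$ norm (Zhang et al., 2024; Gronich and Vardi, 2026). Our tracking lemma adapts this known mechanism to the initial stage.

The closest work is Vasudeva et al. (2025), who show that Adam can produce more neuron directions than gradient descent. They consider two-layer ReLU networks with a fixed outer layer and planar data, and find up to six directions. We know of no earlier worst-case count under Adam, or of an example in which the count grows with depth.

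With one hidden layer, our stable states are made of the strictly stable pairs of a bidirectional associative memory (Kosko, 1988). Our upper bound iterates the region count of Schläfli and Cover (Cover, 1965). Our lower bound uses Hadamard matrices and the Fourier expansion of the three-bit majority function.

## 3 Preliminary: Networks, Adam and stable states

The input is $x=(\bar x,1)\in\mathbb R^{d+1}$ and the label is $y\in\mathbb R^k$. A network with $L$ hidden layers of width $m$ is
$$z^1=W^1x,\qquad z^l=W^l\sigma(z^{l-1})+b^l\quad(2\le l\le L+1),\qquad f_\theta(x)=z^{L+1}.$$
The first-layer bias is part of $W^1$. The biases $b^l$ may be trained or omitted. We write $\mathbb E$ for the average over the training set and $\|\cdot\|_\infty$ for the largest absolute entry. The loss is $R(\theta)=\frac12\mathbb E\|f_\theta(x)-y\|^2$.

**Assumption 1.** The activation is $C^2$, with $\sigma(0)=0$ and $\sigma'(0)>0$.

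Such an activation has multiplicity one. Examples are tanh, GELU and Swish.

**Adam.** Let $g=-\nabla R$ and $g_t=g(\theta_t)$. Coordinate by coordinate, full-batch Adam is
$$\theta_{t+1}=\theta_t+\frac{\eta\,\hat m_t}{\sqrt{\hat v_t}+\varepsilon_A},\qquad \hat m_t=\frac{\sum_{j=0}^t\beta_1^jg_{t-j}}{\sum_{j=0}^t\beta_1^j},\qquad \hat v_t=\frac{\sum_{j=0}^t\beta_2^jg_{t-j}^2}{\sum_{j=0}^t\beta_2^j}.$$
Here $\varepsilon_A>0$ is the stability constant. We assume $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, which includes the default values.

**Leading-order objective.** Replacing $\sigma$ by its linear part, dropping the $b^l$ and replacing the residual by $y$ turns $g$ into a positive multiple of the gradient of
$$\Psi(W)=\langle Z,\,W^{L+1}\cdots W^1\rangle,\qquad Z=\mathbb E[yx^\top].$$
Put $G^l=\partial\Psi/\partial W^l$. Every $Z\in\mathbb R^{k\times(d+1)}$ arises from $d+1$ samples: take linearly independent inputs and solve for the labels.

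**Definition 1 (stable state).** A *stable state* is a strict local maximizer $S$ of $\Psi$ on the cube $\|W\|_\infty\le1$. The *orientations* of layer $l$ are the distinct rows of $S^l$, and $N_l(S)$ is their number.

Equivalently, all entries of $S$ are $\pm1$ and
$$S^l_{ij}\,G^l_{ij}(S)>0\qquad\text{for all }l,i,j.\tag{1}$$
This is necessary because $\Psi$ is affine in each entry. It is sufficient by a first-order expansion. Condition (1) says that sign descent keeps the direction $S$, so it plays the role of the fixed-direction condition of Zhou et al.

Let $\Pi_l=m^{L-1}$ for $l\in\{1,L+1\}$, and $\Pi_l=m^{L-2}$ otherwise. The *margin* of $S$ is $\min_{l,i,j}S^l_{ij}G^l_{ij}(S)/\Pi_l$.

## 4 Initial condensation with several outputs

We begin with two simple cases that show the role of the optimizer.

### 4.1 Gradient flow

For gradient flow, the counterpart of a stable state is a local maximizer of $\Psi$ on the Euclidean sphere with $\Psi>0$. A standard balancedness argument shows that extra outputs add no orientations.

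**Proposition 1.** Suppose that $L\ge2$ or that the largest singular value of $Z$ is simple. Then every $W^l$ in such a maximizer has rank one, so its nonzero rows have at most two orientations.

*Proof.* If $L=1$, then $\Psi$ is a quadratic form. Its local maximizers on the sphere lie in its top eigenspace, where every row of $W^1$ and column of $W^2$ is a multiple of the corresponding top singular vector of $Z$.

Let $L\ge2$. Stationarity gives $G^l=\lambda W^l$ with $\lambda>0$. The identity $(W^{l+1})^\top G^{l+1}=G^l(W^l)^\top$ then gives $(W^{l+1})^\top W^{l+1}=W^l(W^l)^\top$. Hence $W^l=\sum_i\varsigma_ia_i^l(a_i^{l-1})^\top$, with orthonormal systems $(a_i^l)_i$ and common singular values $\varsigma_i>0$.

As the $\varsigma_i$ vary, $\Psi=\sum_iz_i\varsigma_i^{L+1}$, and stationarity forces $z_i>0$. This function is strictly convex in the variables $\varsigma_i^2$, whose sum is fixed. A local maximum therefore has only one term. ∎

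### 4.2 Adam with one hidden layer

Let $L=1$ and $d+1=k=q$, and let $Z$ be diagonal with positive diagonal entries. A neuron with input weight $w$ and output weight $a$ has leading-order gradients $Za$ and $Zw$. Condition (1) holds exactly when $a=w\in\{\pm1\}^q$ for every neuron.

A stable state can therefore contain all $2^q$ sign vectors, and no first layer can have more. Deeper layers have longer rows, so this limit does not apply to them.

## 5 Analysis of the stable orientations of deep networks

**Theorem 1 (number of orientations).** Let $1\le l\le L$ and $n=\min\{l,L+1-l\}$.

(a) If $Z$ has rank $\rho\ge1$, then every stable state, at every width, satisfies
$$N_l(S)\le2\min\left\{(d+1)^{(\rho-1)^l},\ k^{(\rho-1)^{L+1-l}}\right\}.$$
In particular, $N_l(S)\le2$ if $k=1$. If $d+1=k=q$, then also $N_l(S)\le2^{q^n}$.

(b) Suppose that $\min\{d+1,k\}\ge q\ge68$. There is a nonempty open set of matrices $Z$ such that, for all sufficiently large $m$, some stable state satisfies
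$$N_l(S)\ge2^{(q/46)^n},\qquad \operatorname{rank}S^l\ge2^{(q/46)^{n-1}}.$$
Its margin is bounded below by a positive number independent of $m$.

**Theorem 2 (condensation under Adam).** Fix the data, $L$, $\beta_1$, $\beta_2$, an activation satisfying Assumption 1, and a positive lower bound on the margin. There are $\gamma,c>0$, independent of $m$, with the following property. Let $S$ be a stable state with at least this margin, and suppose that
$$\|W_0-\varepsilon S\|_\infty\le\gamma\varepsilon,\qquad \eta\le c\varepsilon,\qquad \varepsilon_A\le c\,\varepsilon^Lm^{L-2}.$$
If the $b^l$ are trained, suppose also that $\|b_0\|_\infty\le\varepsilon$ and $m\varepsilon\ge1/\gamma$. Put $s_t=\varepsilon+\eta t$. Then, as long as $s_tm^{L/(L+1)}\le\gamma$,
$$\left\|\frac{W_t}{s_t}-S\right\|_\infty\le\gamma\,\frac{1+\log(s_t/\varepsilon)}{s_t/\varepsilon}.\tag{2}$$
During this time the biases are $O(s_t)$, and all preactivations and outputs on the data are $O(s_tm^{L/(L+1)})$.

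Theorem 2 is proved in Appendix A. One can arrange both $s_t/\varepsilon\to\infty$ and $s_tm^{L/(L+1)}\to0$. Without the $b^l$, let $\varepsilon\to0$ at fixed width. With them, let $m\to\infty$ and $\varepsilon=1/(\gamma m)$; a bias is then one entry among $m+1$ and does not affect the limiting orientation. In both cases the weights condense while the preactivations and the change in loss tend to zero, that is, within the initial stage.

**Remark 1 (the idea of the lower bound).** The neurons of one layer act as hyperplanes, and the next layer has at most one orientation in each of their cells. We arrange $r$ families of about $T$ nearly parallel hyperplanes and place neurons in about $T^{r-1}$ of the cells. A slight shear makes these neurons act as distinct hyperplanes for the following layer, so the step can be repeated. The difficulty is that each neuron also changes the gradients of the layer before it, and both directions must be consistent.

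### 5.1 Weighted networks and the upper bound

A *weighted network* has finite layers $0,\dots,L+1$ of neurons with masses $\mu_\alpha>0$. It has a sign $S_{\alpha\beta}$ for each $\alpha$ in a layer $j$ and $\beta$ in layer $j-1$. Vectors $v_\beta$ are prescribed in layer $0$, and vectors $u_\alpha$ in layer $L+1$. In the hidden layers they are defined by
$$v_\alpha=\sum_\beta\mu_\beta S_{\alpha\beta}v_\beta,\qquad u_\beta=\sum_\alpha\mu_\alpha S_{\alpha\beta}u_\alpha.\tag{3}$$
The weighted network is *stable* if $S_{\alpha\beta}\,u_\alpha\cdot v_\beta>0$ for all adjacent pairs.

Suppose that all masses are $1$ and that $Z_{\alpha\beta}=u_\alpha\cdot v_\beta$ between the two end layers. Then $G_{\alpha\beta}=u_\alpha\cdot v_\beta$ for adjacent pairs, so stability is exactly (1).

*Proof of Theorem 1(a).* Factor $Z$ with vectors in $\mathbb R^\rho$. Let $M_l$ count the rows of $S^l$ up to sign for $1\le l\le L$, and put $M_0=d+1$ and $M_{L+1}=k$.

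In a hidden layer, $v_\beta$ is a linear function of the row of $\beta$. Hence the vectors of layer $l-1$ define at most $M_{l-1}$ hyperplanes $v_\beta^\perp$. The row of a neuron $\alpha$ in layer $l$ is determined by the open cell containing $u_\alpha$.

Now $M$ hyperplanes through the origin of $\mathbb R^\rho$ form at most $\sum_{i<\rho}\binom{M-1}{i}\le M^{\rho-1}$ antipodal pairs of cells (Cover, 1965). Therefore $M_l\le M_{l-1}^{\rho-1}$.

The row of $\alpha$ determines $v_\alpha$, and hence its column in $S^{l+1}$. That column determines $u_\alpha$, and hence the row. These maps are odd, so $M_l$ also counts the columns of $S^{l+1}$ up to sign. The same argument run backward gives $M_l\le M_{l+1}^{\rho-1}$.

Iterating and using $N_l\le2M_l$ gives the first bound. If $d+1=k=q$, start instead from $M_1,M_L\le2^{q-1}$. This gives $N_l\le2^{1+(q-1)^n}\le2^{q^n}$. ∎

### 5.2 The lower bound

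*Proof of Theorem 1(b).* Let $r$ be the largest power of two with $17r\le q$. Then $r\ge4$ and $r-1\ge3r/4>q/46$.

We construct a stable weighted network with at most $17r$ neurons in each end layer. It consists of a heavy *backbone* and light *clouds*. The indices $a,b,c$ range over $\{1,\dots,r\}$, read cyclically, and in this subsection $x$ denotes a point of a cloud.

#### Step 1: the clouds

**Lemma 1.** For $0\le j\le L+1$ there are finite, possibly empty, sets $X_j$ with positive masses $\nu_j$, maps $F,B:X_j\to\mathbb R^r$, and circulant matrices $K_j$ arbitrarily close to $I$, with the following properties.

For all $a,b$, $x\in X_j$ and $x'\in X_{j-1}$, the number
$$\Delta_j(a,x;b,x')=(K_j^\top B(x))_b+(K_{j-1}F(x'))_a$$
is nonzero, and
$$\sum_{x'}\nu_{j-1}(x')\operatorname{sign}\Delta_j=F(x)_b,\qquad \sum_x\nu_j(x)\operatorname{sign}\Delta_j=B(x')_a.\tag{4}$$
Moreover:

- $|X_0|,|X_{L+1}|\le3$;
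- $F$ is injective on $X_l$, and $|X_l|\ge2^{(r-1)^n}$;
- the matrix $(\operatorname{sign}\Delta_l(1,x;1,x'))_{x,x'}$ has rank at least $2^{(r-1)^{n-1}}$.

*Proof.* Write $J(T)=\{-T,-T+2,\dots,T\}$, which is empty for $T<0$. We build an increasing sequence of levels $t_i$ with $t_{-i}=-t_i$, and put $\omega_i=(t_{i+1}-t_{i-1})/2$. Telescoping gives
$$\sum_{i'\in J(i-1)}\omega_{i'}=t_i\qquad(i\ge0).\tag{5}$$

For each integer $h\le n$ we construct a *stage*. It consists of an integer $T_h$, a finite set $Y_h\subset\mathbb R^r$ with positive masses, a circulant matrix $C_h$, and a map $x\mapsto\hat x$. The following will hold for every coordinate $c$.

1. The masses are invariant under $x\mapsto-x$, and $x_c\in\{t_i:i\in J(T_h)\}$. The set $\{x_c=t_i\}$ has mass $\omega_i$ for $i\in J(T_h-2)$.
2. We have $\hat x_c\in\{t_i:i\in J(T_{h+1}-1)\}$. For each such $i$, the set $\{\hat x_c=t_i\}$ has mass $\omega_i$, and on it $t_{i-1}<(C_hx)_c<t_{i+1}$.
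3. We have $\|C_h^\top\hat x-x\|_\infty<|x_b+(C_{h-1}x')_a|$ for all $x\in Y_h$, $x'\in Y_{h-1}$ and $a,b$.

*Initial stages.* Put $t_i=i$ for $|i|\le3$, and $T_h=h+2$ for $h\le1$. For $h\le0$, take the points $t_i\mathbf 1$ with $i\in J(T_h)$ and masses $\omega_i$, and put $C_h=I$ and $\hat x=x$. Properties 1 and 2 are immediate, and property 3 follows from parity.

*Inductive stage.* Let $h\ge1$ and $T=T_h$. The levels with $|i|\le T$ are already defined. Put $E=\{t_i:i\in J(T-2)\}$ and $P=|E|^{r-1}=(T-1)^{r-1}$. The set $Y_h$ consists of

- the *diagonal* points $t_i\mathbf 1$ with $i\in J(T)$;
- the *new* points, which have one coordinate equal to $\pm t_T$ and all others in $E$.

Choose $\xi_1,\dots,\xi_{r-1}>0$ such that $y\mapsto\sum_i\xi_iy_i$ is injective on $E^{r-1}$. For small $\tau>0$ define
$$(C_hx)_c=x_c+\tau\sum_{i=1}^{r-1}\xi_i(x_c-x_{c+i}).$$
On the new points with $x_c=t_T$, this takes $P$ distinct values above $t_T$. The set of values does not depend on $c$. Call them $t_{T+2}<t_{T+4}<\dots<t_{T+2P}$, and define the skipped levels as midpoints. Put $T_{h+1}=T+2P+1$ and $t_{T_{h+1}}=t_{T+2P}+\tau$.

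For a diagonal point put $\hat x=x$. For a new point, obtain $\hat x$ by replacing its extreme coordinate $x_c$ with $(C_hx)_c$. Assign masses as follows.

- A new point whose replaced coordinate equals $t_i$ gets mass $\omega_i$, which is $O(\tau)$.
- Each of $\pm t_T\mathbf 1$ gets mass $\omega_T$.
- Any other point $t_i\mathbf 1$ gets mass $\omega_i$ minus the total mass of the new points with $x_1=t_i$.

These masses are positive for small $\tau$. They are invariant under negation and cyclic shifts, which gives the mass statements in properties 1 and 2 for every $c$.

If $\hat x_c\in E$, then $(C_hx)_c=\hat x_c+O(\tau)$, and the two neighboring levels do not depend on $\tau$. Otherwise $(C_hx)_c=\hat x_c$. This proves property 2 for small $\tau$.

The left side of property 3 is $O(\tau)$. Its right side does not depend on $\tau$, and it is positive by parity and property 2 of stage $h-1$. So property 3 holds for small $\tau$, and $C_h$ is as close to $I$ as we wish.

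*Consistency of adjacent stages.* For $x\in Y_h$ and $x'\in Y_{h-1}$, properties 2 and 3 show that
$$(C_h^\top\hat x)_b+(C_{h-1}x')_a,\qquad x_b+(C_{h-1}x')_a,\qquad x_b+\hat x'_a\tag{6}$$
have the same nonzero sign.

Sum this sign over $x'$ with its masses. The terms with $|\hat x'_a|>|x_b|$ cancel by symmetry, and the others add up to $x_b$ by property 2 and (5). In the same way, property 1 and (5) show that the sum over $x$ is $\hat x'_a$.

*Assignment to layers.* Give layer $j$ the set and masses of stage $h=n-|j-l|$, and put
$$(F(x),B(x),K_j)=\begin{cases}(x,\hat x,C_h),&j<l,\\ (x,x,I),&j=l,\\ (\hat x,x,C_h^\top),&j>l.\end{cases}$$
For $j\le l$, the number $\Delta_j$ is the first or second expression in (6). For $j>l$ the same holds with $(x,b)$ and $(x',a)$ exchanged. This proves (4).

The end layers have stage $h\le0$, so they have at most three points. Since $T_1-1=2$ and $T_{h+1}-1\ge(T_h-1)^{r-1}$, we get
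$$T_n-1\ge2^{(r-1)^{n-1}},\qquad |Y_n|\ge(T_n-1)^{r-1}\ge2^{(r-1)^n}.$$
Finally, consider the rows of $\operatorname{sign}(x_1+\hat x'_1)$ indexed by the $T_n+1$ diagonal points of $Y_n$. Their consecutive differences have disjoint nonempty supports, so the rank is at least $T_n$. ∎

#### Step 2: the backbone

View $\mathbb R^{3r}$ as $r$ blocks of length three, and let $\mathbf 1_a$ be the indicator of block $a$. For $\zeta\in\{\pm1\}^{3r}$, the majority of block $a$ is
$$\operatorname{maj}_a(\zeta)=\tfrac12\big(\mathbf 1_a\cdot\zeta+\chi_a(\zeta)\big),\qquad \chi_a(\zeta)=-\zeta_{a1}\zeta_{a2}\zeta_{a3}.$$

Let $H$ be the symmetric Sylvester–Hadamard matrix of order $r$. Let $\Theta$ be a small $r\times r$ matrix with zero diagonal. Define vectors $p_a,\pi_a(\Theta),\psi_a(\Theta)\in\mathbb R^{3r}$ as follows:

- block $b$ of $p_a$ is $H_{ab}(1,1,-1)$;
- block $b$ of $\pi_a(\Theta)$ is $\Theta_{ab}(0,1,1)$;
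- $\psi_a(\Theta)=\frac12(\mathbf 1_a+\pi_a(\Theta))$.

Direct calculation gives
$$p_a\cdot p_b=3rI_{ab},\qquad p_a\cdot\psi_b(\Theta)=\tfrac12H_{ab},\qquad \psi_a(\Theta')\cdot\psi_b(\Theta)=\big[\tfrac14I+\tfrac12(I+\Theta')(I+\Theta)^\top\big]_{ab}.\tag{7}$$

Consider the positive masses
$$\mu_\Theta(\zeta)=2^{-3r}\Big(1+\sum_a\chi_a(\zeta)\,\pi_a(\Theta)\cdot\zeta\Big).$$
Since $\Theta$ has zero diagonal, the correction is a combination of distinct monomials of degree four. Orthogonality of monomials shows that $\mu_\Theta$ is a probability measure, invariant under $\zeta\mapsto-\zeta$, with
$$\sum_\zeta\mu_\Theta(\zeta)\,\zeta\zeta^\top=I,\qquad \sum_\zeta\mu_\Theta(\zeta)\operatorname{maj}_a(\zeta)\,\zeta=\psi_a(\Theta).\tag{8}$$

We work in $\mathbb R^{3r}\oplus\mathbb R^{3r}\oplus\mathbb R^2$. Let $\iota_j$ embed $\mathbb R^{3r}$ as the first summand for even $j$ and as the second for odd $j$. Let $o_1,o_2$ be an orthonormal basis of the last summand. Small matrices $\Theta_j$ will be chosen in Step 3.

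The backbone of a hidden layer $j$ has two kinds of neurons.

| Kind | Index | Mass | $v$ | $u$ |
|---|---|---|---|---|
| cube | $\zeta\in\{\pm1\}^{3r}$ | $\mu_{\Theta_j}(\zeta)$ | $\iota_j\zeta+o_1$ | $\iota_j\zeta+o_1$ |
| axis | $e\in\{\pm e_1,\dots,\pm e_{3r}\}$ | $1/2$ | $\iota_{j+1}e+(3r)^jo_2$ | $\iota_{j+1}e+(3r)^{1-j}o_2$ |

Between adjacent layers, a cube neuron and an axis neuron have sign $\zeta\cdot e$. Two neurons of the same kind have sign $+1$. The table gives $u_\alpha\cdot v_\beta=S_{\alpha\beta}$ in every case. The recursions (3) follow from (8), from $\frac12\sum_eee^\top=I$, and from symmetry under negation.

The end layers $j\in\{0,L+1\}$ keep the $6r$ axis neurons but have only $8r$ cube neurons. For $1\le i\le r$ and $\zeta'\in\{\pm1\}^3$, take the vector $\zeta$ whose block $b$ is $H_{bi}\zeta'$. Give it mass $1/(8r)$ and the prescribed vector
$$\iota_j\Big(\zeta+\sum_a\chi_a(\zeta)\pi_a(\Theta_j)\Big)+o_1.$$
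On these $8r$ points, the constant function, the coordinates of $\zeta$ and the functions $\chi_a$ are orthonormal. Averaging the prescribed vectors against $1$, $\zeta\cdot e$ and $\operatorname{maj}_a$ therefore gives $o_1$, $\iota_je$ and $\iota_j\psi_a(\Theta_j)$, just as in a hidden layer. So (3) still holds, and the backbone is stable for small $\Theta_j$.

#### Step 3: the positions of the clouds

Add to layer $j$ a massless *probe* $(j,a)$ for each $a$. In both adjacent layers, its sign is $\operatorname{maj}_a(\zeta)$ toward a cube neuron and $(-1)^jp_a\cdot e$ toward an axis neuron. By (3) and (8), its vectors are
$$v_a^j=(-1)^j\iota_jp_a+\iota_{j+1}\psi_a(\Theta_{j-1}),\qquad u_a^j=(-1)^j\iota_jp_a+\iota_{j+1}\psi_a(\Theta_{j+1}).$$
We use these formulas as definitions for all $-1\le j\le L+2$.

If $\|\pi_a\|_1<1$, then $\psi_a\cdot\zeta$ has the sign $\operatorname{maj}_a(\zeta)$. Hence the stability inequalities between probes and backbone hold strictly.

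Probes in layers of opposite parity are exactly orthogonal. Indeed, (7) and the symmetry of $H$ give
$$u_a^j\cdot v_b^i=\tfrac12(-1)^j(H_{ab}-H_{ba})=0\qquad(i\not\equiv j\bmod2).\tag{9}$$

For probes two layers apart, we choose the $\Theta_j$ and numbers $\kappa_j>0$ so that
$$u_a^{j+1}\cdot v_b^{j-1}=\kappa_j(K_j)_{ab}\qquad(0\le j\le L+1).\tag{10}$$
By (7), this is equivalent to
$$I+\Theta_{j+2}=2\big(\kappa_jK_j-(3r+\tfrac14)I\big)(I+\Theta_{j-2})^{-\top}.$$

Start with $\Theta_{-2}=\dots=\Theta_1=0$ and solve in increasing $j$. The right side is circulant, so requiring its diagonal to equal $1$ is a single linear equation for $\kappa_j$. When all $K_j=I$, the coefficient of $\kappa_j$ in this equation is $2$, and the solution is $\kappa_j=3r+\frac34$, $\Theta_j=0$. By continuity, taking the $K_j$ of Lemma 1 close enough to $I$ makes all $\kappa_j$ positive and all $\Theta_j$ as small as required.

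#### Step 4: inserting the clouds

Put $\lambda_{-1}=\lambda_0=\lambda_1=1$, and define further positive numbers by
$$\lambda_{j+1}\kappa_j=\lambda_{j-2}\kappa_{j-1}\qquad(1\le j\le L+1).\tag{11}$$
For small $\delta>0$, replace the probe $(j,a)$ by neurons $(j,a,x)$, $x\in X_j$, of mass $\delta\lambda_j\nu_j(x)$. They inherit the signs of the probe toward the backbone. Between $(j,a,x)$ and $(j-1,b,x')$, use the sign of $\Delta_j(a,x;b,x')$.

We claim that
$$v_{(j,a,x)}=v_a^j+\delta\lambda_{j-1}\sum_bF(x)_b\,v_b^{j-1}+\delta w+O(\delta^2)\qquad(0\le j\le L),\tag{12}$$
$$u_{(j,a,x)}=u_a^j+\delta\lambda_{j+1}\sum_bB(x)_b\,u_b^{j+1}+\delta w'+O(\delta^2)\qquad(1\le j\le L+1).\tag{13}$$
Here $w$ is a combination of the $v_b^i$, and $w'$ of the $u_b^i$, with $i\equiv j\bmod2$. In the end layers we prescribe the vectors by the first two terms of these formulas.

To prove (12) in a hidden layer, expand (3) as a sum over paths from layer $0$. The paths through the backbone give $v_a^j$. The terms of order $\delta$ come from paths with exactly one earlier cloud neuron $(i,b,x')$, and these contribute a multiple of $v_b^i$. There are three cases.

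**Case 1: $i=j-1$.** By (4), these paths give the displayed sum.

**Case 2: $i\equiv j\bmod2$.** These paths are included in $w$.

**Case 3: $i\le j-3$ and $i\not\equiv j\bmod2$.** Let $\beta$ be a backbone neuron in layer $i+2$. Summing over the backbone of layer $i+1$ gives
$$\sum_\alpha S_{\beta\alpha}\,\mu_\alpha\,S_{\alpha,(i,b)}=v_\beta\cdot u_b^i.$$
Indeed, both sides equal $(-1)^ip_b\cdot\zeta$ if $\beta$ is the cube neuron $\zeta$, and $\psi_b(\Theta_{i+1})\cdot e$ if $\beta$ is the axis neuron $e$. Propagating this through the backbone by (3), the coefficient at $(j,a,x)$ is a multiple of $v_a^j\cdot u_b^i$. It vanishes by (9).

This proves (12). Reversing the paths proves (13).

Now take $\alpha=(j,a,x)$ and $\beta=(j-1,b,x')$. In $u_\alpha\cdot v_\beta$, equation (9) removes the constant term and the first-order terms containing $w$ or $w'$. By (10) and (11),
$$\begin{aligned}u_\alpha\cdot v_\beta&=\delta\lambda_{j+1}\kappa_j(K_j^\top B(x))_b+\delta\lambda_{j-2}\kappa_{j-1}(K_{j-1}F(x'))_a+O(\delta^2)\\&=\delta\lambda_{j+1}\kappa_j\,\Delta_j(a,x;b,x')+O(\delta^2).\end{aligned}$$
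For small $\delta$ this has the assigned sign. Every other stability inequality involves a backbone neuron and is strict at $\delta=0$. There are finitely many inequalities, so the weighted network is stable for some $\delta>0$.

#### Step 5: from masses to neurons

Each end layer has at most $8r+6r+3r\le q$ neurons. Split neurons into copies that share their mass until the end layers have exactly $d+1$ and $k$ neurons. Define $Z_{\alpha\beta}=\mu_\alpha\mu_\beta\,u_\alpha\cdot v_\beta$ between these layers.

In each hidden layer, replace $\alpha$ by $m_\alpha\ge1$ copies. Choose the $m_\alpha$ to sum to $m$, with $m_\alpha/m$ tending to the share of $\alpha$ in the mass of its layer.

Each $G^j_{\alpha\beta}/\Pi_j$ is a polynomial in $Z$ and the ratios $m_\alpha/m$. At the limiting ratios it is a positive multiple of $u_\alpha\cdot v_\beta$. Thus (1) holds with a uniform positive margin for all large $m$ and all matrices near $Z$.

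By (4), the row of $(l,1,x)$ determines $F(x)$, so these rows are distinct. Lemma 1 now gives
$$N_l(S)\ge2^{(r-1)^n},\qquad \operatorname{rank}S^l\ge2^{(r-1)^{n-1}}.$$
Since $r-1>q/46$, this proves Theorem 1(b). ∎

## 6 Discussion

Under Adam with several outputs, the multiplicity of the activation does not control the number of stable orientations. Already at multiplicity one, the worst case is doubly exponential in the distance to the nearer end of the network. The weight matrices can even have doubly exponential rank, although every leading-order gradient has rank at most $q$. This is consistent with the gradient-flow analysis of Zhou et al., but it rules out extending their bound to the combination of optimizer and vector outputs used in their image experiments.

Our lower bound is a worst-case statement. The initializations in Theorem 2 have positive but very small Gaussian probability, and we do not determine the typical count under random initialization. We also do not treat mini-batch noise, or activations with $\sigma(0)\ne0$ such as sigmoid and softplus.

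At large depth, many of the orientations must be close to one another. Haussler (1995) shows that a family of binary vectors of VC dimension at most $\rho$, with pairwise normalized Hamming distances at least $\delta$, has at most $e(\rho+1)(2e/\delta)^\rho$ members. The rows of a stable state are sign patterns of halfspaces through the origin of $\mathbb R^\rho$, where $\rho=\operatorname{rank}Z$. The same bound therefore holds for orientations with pairwise cosine similarity at most $1-2\delta$, at every depth. A cosine-similarity plot of fixed resolution cannot reveal the full count.

## References

- Z. Chen, Y. Li, T. Luo, Z. Zhou, Z.-Q. J. Xu (2023). Phase diagram of initial condensation for two-layer neural networks. arXiv:2303.06561.
- Z. Chen, T. Luo (2024). On the dynamics of three-layer neural networks: initial condensation. Preprint.
- T. M. Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14.
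- E. Gronich, G. Vardi (2026). The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Z. Ji, M. Telgarsky (2019). Gradient descent aligns the layers of deep linear networks. *ICLR*.
- D. Kingma, J. Ba (2015). Adam: a method for stochastic optimization. *ICLR*.
- B. Kosko (1988). Bidirectional associative memories. *IEEE Trans. Systems, Man, and Cybernetics* 18.
- A. Kumar, J. Haupt (2025). Early directional convergence in deep homogeneous neural networks for small initializations. *TMLR*. arXiv:2403.08121.
- T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang (2021). Phase diagram for two-layer ReLU neural networks at infinite-width limit. *JMLR* 22.
- C. Ma, L. Wu, W. E (2022). A qualitative study of the dynamic behavior for adaptive gradient algorithms. *Mathematical and Scientific Machine Learning*.
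- H. Maennel, O. Bousquet, S. Gelly (2018). Gradient descent quantizes ReLU network features. arXiv:1803.08367.
- B. Vasudeva, J. W. Lee, V. Sharan, M. Soltanolkotabi (2025). The rich and the simple: on the implicit bias of Adam and SGD. *NeurIPS*. arXiv:2505.24022.
- Z.-Q. J. Xu, Y. Zhang, Z. Zhou (2025). An overview of condensation phenomenon in deep learning. arXiv:2504.09484.
- C. Zhang, D. Zou, Y. Cao (2024). The implicit bias of Adam on separable data. *NeurIPS*.
- H. Zhou, Q. Zhou, T. Luo, Y. Zhang, Z.-Q. J. Xu (2022). Towards understanding the condensation of neural networks at initial training. *NeurIPS*. arXiv:2105.11686.

## A Appendix

### A.1 Tracking a sign pattern

Put $A=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}\ge1$. The weight of $g_{t-j}$ in $\hat m_t$ is at most $\beta_1^j$. The weight of $g_{t-j}^2$ in $\hat v_t$ lies between $(1-\beta_2)\beta_2^j$ and $\beta_2^j$. Cauchy–Schwarz gives $|\hat m_t|\le A\sqrt{\hat v_t}$, so every coordinate moves by at most $A\eta$ per step.

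For $0<\gamma\le1$, let
$$D_s=\{\theta:\ \|W-sS\|_\infty\le\gamma s,\ \|b\|_\infty\le As\}.$$

**Lemma 2.** Suppose that, for all $s\in[\varepsilon,s^*]$, all $\theta\in D_s$ and every coordinate $i$ of $W$,
$$S_ig_i(\theta)\ge g_*s/\varepsilon>0,\qquad \big\|\nabla\log|g_i(\theta)|\big\|_1\le C/s.$$
There is $c=c(\gamma,C,\beta_1,\beta_2)\in(0,1]$ with the following property. If $\theta_0\in D_\varepsilon$, $\eta\le c\varepsilon$ and $\varepsilon_A\le cg_*$, then $\theta_t\in D_{s_t}$ and (2) holds whenever $s_t\le s^*$.

*Proof.* Assume the claim up to time $t$, and fix a coordinate of $W$. For $j<t$, the segment from $\theta_j$ to $\theta_{j+1}$ lies in the union of the $D_s$ with $s_j\le s\le s_{j+1}$. Hence $|\log(g_{j+1}/g_j)|\le CA\eta/s_j$.

Since $s_t\le(j+1)s_{t-j}$, it follows that
$$\left|\log\frac{g_{t-j}}{g_t}\right|\le\frac{CAj\eta}{s_{t-j}}\le CA\min\left\{cj,\ \frac{j(j+1)\eta}{s_t}\right\}.$$

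Take $c$ so small that $\beta e^{2CAc}\le(1+\beta)/2$, where $\beta=\max\{\beta_1,\beta_2\}$. Use $|e^z-1|\le|z|e^{|z|}$ and sum against the weights of the two averages. This gives
$$\hat m_t=g_t\big(1+O(\eta/s_t)\big),\qquad \hat v_t=g_t^2\big(1+O(\eta/s_t)\big),$$
with constants depending only on $C,\beta_1,\beta_2$.

Both $\eta/s_t$ and $\varepsilon_A/|g_t|$ are at most $c\varepsilon/s_t$. The step therefore equals $\eta S_i(1+O(c\varepsilon/s_t))$. For small $c$, it differs from $\eta S_i$ by at most
$$\frac{\gamma\varepsilon\eta}{2s_t}\le\frac{\gamma\varepsilon\eta}{s_{t+1}}\le\gamma\varepsilon\log\frac{s_{t+1}}{s_t}.$$
Adding this to the inductive bound gives
$$\|W_{t+1}-s_{t+1}S\|_\infty\le\gamma\varepsilon\big(1+\log(s_{t+1}/\varepsilon)\big)\le\gamma s_{t+1}.$$
The step bound gives $\|b_{t+1}\|_\infty\le As_{t+1}$, which completes the induction. ∎

### A.2 Proof of Theorem 2

Let $s^*=\gamma m^{-L/(L+1)}$, $s\in[\varepsilon,s^*]$ and $\theta=s\bar\theta\in D_s$. Put $a_l=s^lm^{l-1}$. Then
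$$a_l\le sm^{L/(L+1)}\le\gamma\qquad(1\le l\le L+1).$$

Define $\phi_l(z)=\sigma(a_lz)/a_l$ and $\hat z^l=z^l/a_l$. The forward pass becomes
$$\hat z^1=\bar W^1x,\qquad \hat z^l=\tfrac1m\bar W^l\phi_{l-1}(\hat z^{l-1})+(ms)^{1-l}\bar b^l.$$
When the $b^l$ are present, $(ms)^{1-l}\le\gamma$ for $l\ge2$.

Define the normalized backward pass by
$$e^{L+1}=y-a_{L+1}\hat z^{L+1},\qquad e^l=\phi_l'(\hat z^l)\odot\tfrac1m(\bar W^{l+1})^\top e^{l+1},$$
with the factor $1/m$ omitted for $l=L$. The chain rule gives
$$-\frac{\partial R}{\partial W^l}=s^L\,\Pi_l\,\Phi^l,\qquad \Phi^l=\mathbb E\big[e^l\,\phi_{l-1}(\hat z^{l-1})^\top\big],$$
where $\phi_0(\hat z^0)$ stands for $x$.

Every sum over a hidden layer in these formulas carries the factor $1/m$. On bounded sets, Assumption 1 gives
$$\phi_l(z)=\sigma'(0)z+O(\gamma),\qquad \phi_l'(z)=\sigma'(0)+O(\gamma),\qquad \phi_l''(z)=O(1).$$
Induction over the layers shows that the entries of $\hat z^l$, $e^l$ and $\Phi^l$ are bounded, and that their gradients in $\bar\theta$ have bounded $\ell_1$ norm. It also gives
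$$\big\|\Phi^l-\sigma'(0)^LG^l(S)/\Pi_l\big\|_\infty=O(\gamma).$$
All these constants are independent of $m$, $s$ and $\gamma\le1$.

Fix $\gamma$ small relative to the margin. Then $S^l_{ij}\Phi^l_{ij}\ge c'>0$ throughout $D_s$. The hypotheses of Lemma 2 hold with $g_*=c'\varepsilon^Lm^{L-2}$ and a constant $C$ independent of $m$.

The lemma gives (2) and the bound on the biases. The bound on preactivations and outputs follows from $z^l=a_l\hat z^l$. ∎
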